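# Spare Capacity in Semantic Caching for LLM Serving: From Minimax Rates to a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic cache answers a query to a large language model (LLM) with the stored response to a nearby query, whenever that is cheaper than calling the model. For $m$ queries with unknown arrival probabilities and serving costs, a log of $n$ requests is known to give a cache within $\tilde O(\sqrt{m/n})$ of the best cache of size $k$. We ask how much of this log can be replaced by memory, by giving the learner $K\ge k$ slots. For $K$ up to order $\sqrt{km}/\ln m$, the minimax gap is, up to logarithmic factors,
$$\frac kK\min\Big\{1,\ \sqrt{\frac mn},\ \frac{km^2}{K(K-k)\,n}\Big\}.$$
At $K=\Theta(\sqrt{km})$ there is a phase transition. A constant factor more memory lowers the gap by a factor close to $\sqrt{m/k}$, to $\tilde\Theta(k/n)$. The upper bounds hold for arbitrary mismatch costs and use stable committees from voting theory. The lower bounds hold for Euclidean embeddings of dimension $O(\log m)$.

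## I. Introduction

LLM inference is expensive, and many requests are close in meaning to earlier ones. Semantic caching saves calls by reusing stored responses, at some loss in quality. Liu et al. [1] model this trade-off by charging each query the smaller of its expected serving cost and its distance to the cache. They learn a cache from $n$ logged requests with suboptimality gap $\tilde O(\sqrt{m/n})$.

This guarantee is informative only when the log is longer than the catalogue of $m$ queries. Moreover, it compares caches of equal size, although data and memory have very different prices. Every cost record requires an LLM call, while a slot holds only one response and its embedding. An operator with a short log may prefer to build a larger cache. This raises our question: *how much data does spare cache capacity save?*

### A. Our Contributions

**(1) Spare-Capacity Model:** We keep the loss and benchmark of [1], and give the learner $K=k+s$ slots.

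**(2) Algorithm Design:** We spend some slots on a *stable set*, after which any further entry can help only a small share of the queries. Estimation errors on the other queries then cancel. With a large cache, we avoid estimating the loss accurately at all. We instead run multiplicative weights on a reweighted log.

**(3) Theoretical Guarantees:** Theorems 1–3 give the following rates, tight up to logarithmic factors. The last column assumes that $\varepsilon$ is below $k/K$ by a polylogarithmic factor.

| Capacity | Minimax gap | Records needed for gap $\varepsilon$ |
|---|---|---|
| $K=k$ | $\min\{1,\sqrt{m/n}\}$ | $m/\varepsilon^2$ |
| $k<K\lesssim\sqrt{km}/\ln m$ | $\frac kK\min\{1,\sqrt{\frac mn},\frac{km^2}{Ksn}\}$ | $\frac{k^2}{K^2}\min\{\frac m{\varepsilon^2},\frac{m^2}{s\varepsilon}\}$ |
| $K\ge540\sqrt{km}$ | $k/n$ | $k/\varepsilon$ |

We also locate the transition between the last two rows up to a constant factor.

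**(4) Choosing Versus Routing:** Suppose the log must also determine which queries are sent to the LLM. Then the gap is $\tilde\Theta(\min\{1,\sqrt{m/n},m^2/(sn)\})$, with no transition (Theorem 4). Spare capacity thus makes choosing a cache polynomially easier than learning how to use it.

### B. Related Work

**Learning to Cache LLM Responses.** Exact-match caching with unknown costs is studied in [2], [3]. The closest work is [1], whose offline rate appears in the first row above. It has been extended to continuous query spaces [4] and to conversations [5]. The offline bounds in [1], [4] compare caches of equal size. We know of no earlier minimax analysis of spare capacity in this model.

**Resource Augmentation.** Comparing a larger cache with a smaller optimum goes back to Sleator and Tarjan [6]. Extra centers also ease the computation of $k$-median solutions [7]. Here the obstacle is statistical.

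**Techniques.** We use the stable committee theorem of Jiang, Munagala and Wang [8]. Our padding subroutine combines the symmetry argument for stable lotteries [9] with a Winnow-type update [10] and online-to-batch conversion. The lower bounds use moment matching [11], [12], with priors built by Chebyshev extrapolation in the spirit of [13].

## II. System Model

### A. LLM Serving System

Let $\mathcal Q$ be a set of $m$ queries. Query $q$ arrives with unknown probability $p(q)$. Calling the LLM on it has a random cost in $[0,1]$ with unknown mean $c(q)$. Reusing the response to $u$ has a known cost $d(q,u)\ge0$, with $d(q,q)=0$. We do not assume symmetry or the triangle inequality.

Since $c\le1$, we truncate $d$ at $1$. Set $d(q,M)=\min_{u\in M}d(q,u)$ and $d(q,\emptyset)=1$. With $w(q)=p(q)c(q)$, the loss of [1] is
$$\ell(M)=\sum_q v_q(M),\qquad v_q(M)=\min\{w(q),\ p(q)\,d(q,M)\}.$$
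Let $M^*$ minimize $\ell$ over $|M|\le k$, and let $\ell^*=\ell(M^*)$. For a function $f$ on queries, write $f(X)=\sum_{q\in X}f(q)$.

Adding a set $A$ to a cache $M$ can help only the queries in
$$H(A|M)=\{q:d(q,A)<d(q,M)\}.$$
It shortens the distance from $q$ by the fraction $\psi_q(A|M)=(1-d(q,A)/d(q,M))_+$, taken to be $0$ if $d(q,M)=0$. Hence $v_q(M\cup A)\ge(1-\psi_q(A|M))\,v_q(M)$, and
$$v_q(M)-v_q(M\cup A)\le v_q(M)\,\psi_q(A|M),\qquad \psi_q(A|M)\le\sum_{u\in A}\psi_q(u|M).\tag{1}$$

### B. Offline Learning with Spare Capacity

The learner sees $n$ independent records $(q_t,C_t)$, where $q_t\sim p$ and $C_t$ is the realized serving cost. It returns a possibly random cache $\hat M$ with $|\hat M|\le K=k+s$. The minimax gap is
$$\Gamma=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(\mathbb E\,\ell(\hat M)-\ell^*\big).$$
Throughout, $1\le k\le K\le\min\{n,m/200\}$ and
$$\Psi=\frac kK\min\Big\{1,\sqrt{\frac mn},\frac{km^2}{Ksn}\Big\},$$
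where the last term is infinite if $s=0$.

From $n'\le n$ records we form the estimates
$$\hat p(q)=\frac1{n'}\sum_t\mathbb I\{q_t=q\},\qquad \hat w(q)=\frac1{n'}\sum_t\mathbb I\{q_t=q\}C_t,$$
and $\hat c=\hat w/\hat p$, with $0/0=0$. They define $\hat v_q$ and $\hat\ell$. We write $\tau=\ln(4mn)/n'$.

**Remark 1 (Relation to the setting of [1]).** That paper allows sub-Gaussian noise. We assume costs in $[0,1]$, and our rates of order $1/n$ use this. It also lets costs be recorded with probability $\nu(q)$. If $\nu$ is known, keeping each complete record with probability $\min_u\nu(u)/\nu(q)$ produces a log of our form. Finally, we allow $p(q)=0$ and $c(q)=0$. By continuity, our lower bounds also hold with strictly positive parameters.

## III. Offline Learning Below the Capacity Threshold

### A. Algorithm Design of `Stable-SC`

Given weights $\rho\ge0$ on queries, call $S$ *$(\rho,r)$-stable* if $|S|\le r$ and
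$$\rho(H(u|S))\le32\,\rho(\mathcal Q)/r\quad\text{for every }u\in\mathcal Q.$$
Such a set always exists (Lemma 1). Taking $\rho$ to be the confidence widths limits the uncertainty that any new entry can touch.

We also need a counterpart for weights that can only be sampled. Write $U\sim\lambda^r$ for $r$ independent draws from $\lambda$.

**Algorithm 1: `Pad`.** The inputs are a base cache $S$, a size $r$, and pairs $(q_t,a_t)_{t\le n'}$ with $a_t\in[0,1]$.

1. Set $W_1(u)=1$ for all $u\in\mathcal Q$.
2. For $t=1,\dots,n'$, let $\lambda_t$ be the distribution proportional to $W_t$, and set
$$g_t(u)=a_t\,\mathbb E_{U\sim\lambda_t^r}\,\psi_{q_t}(u|S\cup U),\qquad W_{t+1}(u)=W_t(u)(1+g_t(u)).$$
3. Draw $t$ uniformly from $\{1,\dots,n'\}$ and return $U\sim\lambda_t^r$.

As in [1], we use an oracle for the problem with known parameters. It returns at most $k$ entries whose loss is within a factor $\alpha\ge1$ of the optimum for its input.

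**Algorithm 2: `Stable-SC`.**

1. Form the estimates from all $n$ records. Let $A$ be the oracle's output on $(\hat p,\hat c)$, and set $\rho(q)=2\sqrt{\tau\hat v_q(A)}+\tau$.
2. If $K<5k$, set $M_0=A$ and $r=s$, and go to step 6.
3. Set $r=\lfloor K/5\rfloor$. Let $S$ be $(\rho,r)$-stable, and let $B=A\cup S$.
4. Let $A'$ be the oracle's output on $\hat p$ and the costs $\min\{\hat c(q),d(q,B)\}$.
5. Let $U=\texttt{Pad}(\emptyset,r,(q_t,1)_{t\le n})$ and $M_0=B\cup A'\cup U$.
6. Return $\hat M=M_0\cup R$, where $R$ is a uniformly random set of $r$ queries.

In both cases $|\hat M|\le K$ and $r\ge s/10$. When $K\ge5k$, we also have $r\ge K/10$.

### B. Theoretical Result and Its Discussion

**Theorem 1 (Gap of `Stable-SC`).** *If $K\le540\sqrt{km}$, then*
$$\mathbb E\,\ell(\hat M)-\alpha\ell^*=O(\Psi\ln(mn)),$$
*with an absolute constant. In particular, an exact oracle gives $\Gamma=O(\Psi\ln(mn))$.*

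**Remark 2 (Discussion of Theorem 1).** For $K=k$ we recover the rate of [1]. Spare capacity improves it in two ways. Stability contributes the factor $k/K$, so the required log shrinks quadratically with capacity. The random entries save a fixed fraction of the loss, which turns $1/\sqrt n$ into $1/n$ for large $n$. One spare slot is enough for the second effect.

### C. Suboptimality Gap Analysis

All lemmas are proved in the Appendix.

**Lemma 1 (Stable sets [8]).** *For all $\rho\ge0$ and integers $r\ge1$, a $(\rho,r)$-stable set exists.*

**Lemma 2 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which*
$$\big|\sqrt{\hat f}-\sqrt f\big|\le\sqrt\tau\qquad\text{and}\qquad\frac13\le\frac{\hat f+\tau}{f+\tau}\le3$$
*for every $f\in\{p(q),w(q),v_q(M)\}$, every $q$ and every $M$.*

**Lemma 3 (Padding).** *Fix $S$. Let the pairs $(q_t,a_t)$ be i.i.d., and put $\mu(q)=\mathbb E[a_t\mathbb I\{q_t=q\}]$. For every fixed $u$, the output of `Pad` satisfies*
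$$\mathbb E\sum_q\mu(q)\psi_q(u|S\cup U)\le\frac{2\ln m}{n'}+\frac2r\,\mathbb E\sum_q\mu(q)\psi_q(U|S).$$

*Proof of Theorem 1.* On $\mathcal E$, every $M\supseteq A$ satisfies
$$|v_q(M)-\hat v_q(M)|\le2\sqrt{\tau\hat v_q(M)}+\tau\le\rho(q).$$
If $K<5k$, this gives
$$\ell(M_0)\le\alpha\hat\ell(M^*)+\rho(\mathcal Q).\tag{2}$$

If $K\ge5k$, the oracle in step 4 guarantees $\hat\ell(B\cup A')\le\alpha\hat\ell(B\cup M^*)$. These two caches give different distances only on $X=H(A'\cup M^*|S)$. Stability gives $\rho(X)\le64k\rho(\mathcal Q)/r$. So on $\mathcal E$,
$$\ell(B\cup A')-\ell(B\cup M^*)\le\hat\ell(B\cup A')-\hat\ell(B\cup M^*)+2\rho(X).$$
Both losses decrease as the cache grows. With $b=1280k/K$, we obtain
$$\ell(M_0)\le\ell^*+(\alpha-1)\hat\ell(M^*)+b\rho(\mathcal Q).\tag{3}$$

Concavity of the minimum gives $\mathbb E\hat\ell(M^*)\le\ell^*$. Thus $\mathbb E\hat\ell(A)\le V:=\min\{1,\alpha\ell^*\}$. By Cauchy–Schwarz and Jensen, $\mathbb E\rho(\mathcal Q)\le2\sqrt{m\tau V}+m\tau$. The complement of $\mathcal E$ contributes at most $1/n$, so either (2) or (3) yields
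$$\mathbb E\,\ell(M_0)\le\alpha\ell^*+2b\sqrt{m\tau V}+bm\tau+1/n.$$

Each query lies in $R$ with probability $r/m$, and then has zero loss. Hence $\mathbb E\ell(\hat M)\le(1-r/m)\mathbb E\ell(M_0)$, and
$$\begin{aligned}\mathbb E\,\ell(\hat M)-\alpha\ell^*&\le2b\sqrt{m\tau V}-\frac{sV}{10m}+bm\tau+\frac1n\\&\le\min\Big\{2b\sqrt{m\tau},\frac{10b^2m^2\tau}s\Big\}+bm\tau+\frac1n.\end{aligned}\tag{4}$$

Since $Ks\le540^2km$, we have $m/n=O(km^2/(Ksn))$. If $n\ge m$, then also $m/n\le\sqrt{m/n}\le1$, and (4) proves the theorem.

If $n<m$, then $\Psi=\Omega(k/K)$, so the claim is trivial for $K<5k$. Otherwise, apply (1) with $v_q\le p(q)$, and Lemma 3 with $\mu=p$:
$$\mathbb E\,\ell(\hat M)-\ell^*\le\mathbb E[\ell(U)-\ell(U\cup M^*)]\le\frac{2k\ln m}n+\frac{2k}r.$$
This is $O((k/K)\ln m)$ because $n\ge K$. ∎

## IV. Offline Learning Above the Capacity Threshold

### A. Algorithm Design of `Wide-SC`

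After we cache a stable set for unit weights, $M^*$ can help only $O(km/K)$ queries. Once $K\gg\sqrt{km}$, we have more slots than that. However, we do not know which queries these are, and most may never appear in the log. We therefore show that our losses on them are repaid by savings elsewhere.

**Algorithm 3: `Wide-SC`.** Set $r=\lfloor K/4\rfloor$ and $D=32m/r$.

1. Let $S$ be $(\mathbf 1,r)$-stable, and put $x_q=d(q,S)$.
2. Form the estimates and $\tau$ from the first $\lfloor n/2\rfloor$ records. Let $T$ be the $r$ queries with the largest $\hat v_q(S)$.
3. Set
$$\sigma(q)=\frac{\tau}{\hat w(q)+\tau}\ \mathbb I\{Dx_q(\hat p(q)+\tau)\ge\tau\}.$$
4. Run `Pad` with base $S$ and size $r$ on the pairs $(q_t,\sigma(q_t)C_t)$ from the remaining records. Call its output $U$.
5. Return $\hat M=S\cup T\cup U\cup R$, where $R$ is a uniformly random set of $r$ queries.

### B. Theoretical Result and Its Discussion

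**Theorem 2 (Gap of `Wide-SC`).** *If $K\ge540\sqrt{km}$, then*
$$\mathbb E\,\ell(\hat M)-\ell^*\le\frac{65\,k\ln(4mn)}{\lfloor n/2\rfloor}.$$

**Remark 3 (Discussion of Theorem 2).** The catalogue size now enters only through a logarithm. The algorithm competes with the exact optimum without calling the oracle. Theorem 3(a) shows that order $k/n$ is necessary even for exact-match caching. Above the threshold, arbitrary semantic structure therefore costs at most a logarithmic factor.

### C. Suboptimality Gap Analysis

Write $v(q)=v_q(S)$ and $\mu(q)=\sigma(q)w(q)$. The weights $\mu$ are large enough to bound our losses and small enough to be repaid.

**Lemma 4 (Reweighting).** *On $\mathcal E$, every $q$ satisfies:*

*(i) $\mu(q)\le\min\{w(q),\ 3\tau,\ 9Dp(q)x_q\}$;*

*(ii) if $v(q)\le9\tau$, then $v(q)\le30\mu(q)+3\tau/D$.*

*Proof of Theorem 2.* Since $r\ge134\sqrt{km}$, we have $r\ge540kD$. Let $H=H(M^*|S)$, so that $|H|\le kD$ by stability. We compare $\hat M$ with $S\cup M^*$. The latter has loss at most $\ell^*$ and pays exactly $v(q)$ on each $q\notin H$.

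Condition on the first half of the log and assume $\mathcal E$. Let $\theta=\min_{q\in T}\hat v_q(S)$.

*Case 1: $\theta\ge4\tau$.* Lemma 2 gives $v\ge\theta/4$ on $T$ and $v\le9\theta/4$ outside $T$. Therefore
$$\ell(\hat M)-\ell(S\cup M^*)\le v(H\setminus T)-v(T\setminus H)\le\tfrac94\theta|H|-\tfrac14\theta(r-|H|)\le0.$$

*Case 2: $\theta<4\tau$.* Now $v\le9\tau$ outside $T$. Put $\Phi=\mathbb E\sum_q\mu(q)\psi_q(U|S)$.

We first bound our excess loss on $H$. Queries in $T$ contribute no excess. For $q\in H\setminus T$, (1) and Lemma 4(ii) give
$$\begin{aligned}v_q(\hat M)-v_q(S\cup M^*)&\le v_q(S\cup U)-v_q(S\cup U\cup M^*)\\&\le\frac{3\tau}D+30\mu(q)\sum_{u\in M^*}\psi_q(u|S\cup U).\end{aligned}$$
Apply Lemma 3 to the second half of the log, where its first term is at most $2\tau$. The expected excess on $H$ is at most
$$63k\tau+\frac{60k}r\,\Phi.\tag{5}$$

Next we bound our saving on a query $q\notin H$, using Lemma 4(i).

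- If $c(q)\ge x_q$, then $U$ saves $p(q)x_q\psi_q(U|S)\ge\mu(q)\psi_q(U|S)/(9D)$.
- If $c(q)<x_q$, then $v(q)=w(q)\ge\mu(q)$. The set $R$ saves all of this with probability $r/m=32/D$.

In both cases the expected saving is at least $\mu(q)\,\mathbb E\psi_q(U|S)/(9D)$. Since $\mu(H)\le3\tau kD$, the total expected saving outside $H$ is at least
$$\frac{\Phi-\mu(H)}{9D}\ge\frac\Phi{9D}-\frac{k\tau}3.\tag{6}$$
Because $r\ge540kD$, we have $60k/r\le1/(9D)$. Subtracting (6) from (5) therefore leaves at most $64k\tau$.

The failure of $\mathcal E$ adds at most $1/n\le k\tau$. ∎

## V. Lower Bounds

### A. Theoretical Results and Their Discussion

**Theorem 3 (Minimax lower bounds).**

*(a) $\Gamma\ge k/(32n)$, even for exact-match caching.*

*(b) For every integer $L\ge1$ with $1000L^2Ks\le km$,*
$$\Gamma\ge\frac{(K/m)^{2/(L+1)}}{4\cdot10^6\,L^4}\,\Psi.$$

*Both bounds hold when $p$ is known and $d$ is Euclidean distance in dimension $O(\log m)$.*

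**Remark 4 (The phase transition).** Take $L=\lceil\ln m\rceil$. Then $\Gamma=\Omega(\Psi/\ln^4m)$ whenever $K=k$ or $K\le\sqrt{km}/(32L)$. With Theorems 1, 2 and 3(a), this proves the table in Section I. In particular, the rate of [1] with an exact oracle is optimal up to logarithms.

Now fix any constant $L$ and let $n\ge m$. For $K\le\sqrt{km}$, each of the three terms defining $\Psi$ gives at least $\sqrt{km}/n$. Hence
$$\Gamma=\begin{cases}\Omega_L\big((m/k)^{\frac12-\frac2{L+1}}\cdot k/n\big)&\text{if }K\le\sqrt{km}/(32L),\\[2pt]O\big(\ln(mn)\cdot k/n\big)&\text{if }K\ge540\sqrt{km}.\end{cases}$$
The drop occurs within a constant-factor window of capacities, and its exponent can be taken arbitrarily close to $1/2$.

The loss $\ell$ evaluates a cache under the correct routing rule. This suits systems that fill the cache once and keep tuning the router, which requires no refills. If routing must also be fixed from the log, the learner outputs a set $F$ of queries to send to the LLM. It then pays $w(F)+\sum_{q\notin F}p(q)d(q,\hat M)$.

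**Theorem 4 (Learning the routing rule as well).** *The minimax gap between this cost and $\ell^*$ lies between $\Omega(\Psi')$ and $O(\Psi'\ln(mn))$, where $\Psi'=\min\{1,\sqrt{m/n},m^2/(sn)\}$.*

### B. Lower Bound Analysis

A learner with spare slots profits from every useful entry. A hard instance therefore needs decoys that are almost worthless, yet look like valuable entries. The next two lemmas provide them.

**Lemma 5 (One-sided moment matching).** *Let $L\ge1$ and $\delta=1/(4L^2)$. There are distributions $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,0]\cup\{\delta\}$ with equal first $L$ moments and $\omega:=\pi_1(\{\delta\})\ge3/4$.*

**Lemma 6 (Indistinguishability).** *Let $\pi_0,\pi_1$ on $[-1,1]$ have equal first $L\ge0$ moments. A query of probability $p_0$ has Bernoulli costs of mean $x(1+\eta Y)$, where $0<x\le1/2$, $0<\eta\le1$, and $Y$ is drawn once from $\pi_0$ or $\pi_1$. Suppose $z:=2np_0x\eta^2\le1$. Then the total variation distance between the two laws of its cost records, given the arrivals, has expectation at most $\sqrt{2z^{L+1}}$.*

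**Lemma 7 (Selection).** *Fix $p$, $d$ and $J=8K$ disjoint blocks of queries. Draw the blocks' cost laws independently, each block being "active" with probability $k/J$. Suppose that:*

- *block $j$ has a bonus $G_j\ge0$, determined by its cost laws, which is zero if the block is inactive;*
- *given that the block is active, $G_j$ has mean $\Delta$ and standard deviation at most $\Delta/8$;*
- *given the arrivals, the active and inactive laws of a block's cost records have expected total variation distance at most $1/8$.*

*Then the first $k$ active blocks (all of them, if there are fewer) have expected total bonus at least $k\Delta/4$ above that of any $K$ blocks selected from the log.*

We also use an elementary choice of parameters. Given $y>0$ and $\eta_0\in[0,1]$, set $\eta=\min\{1,\max\{\eta_0,\sqrt{2y}\}\}$ and $x=\min\{1/2,y/\eta^2\}$. Checking the three possible values of $\eta$ gives
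$$\eta\ge\eta_0,\qquad x\eta^2\le y,\qquad x\eta\ge\min\{1/2,\sqrt{y/2},\,y/\eta_0\}.\tag{7}$$

*Proof of Theorem 3.* We bound the expected gap under a prior on instances. Unused queries have probability zero and are placed far from all others.

(a) Place $J=8K$ equally likely queries at consecutive integers on a line, each forming one block. An inactive query costs zero. An active query has Bernoulli costs of mean $K/n$, so caching it saves $\Delta=1/(8n)$. It shows a nonzero cost in the log with probability at most $n\Delta=1/8$. Lemma 7 gives the claim.

(b) *Construction.* Each of $J=8K$ blocks has one hub and $h=\lfloor m/J\rfloor-1$ satellites. Put $p_0=1/(J(h+2))$. Since $m\ge200K$,
$$h\ge24,\qquad\frac m{10K}\le h\le\frac m{8K},\qquad\frac1{2m}\le p_0\le\frac1m.$$
Choose $x$ and $\eta$ by (7), with
$$\eta_0=\frac{1000L^2Ks}{km},\qquad y=\frac{\zeta m}{4n},\qquad\zeta=(K/m)^{2/(L+1)}.$$

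Satellites lie at distance $x$ from their hub, in unit directions with pairwise inner products at most $1/5$. Normalized random sign vectors provide such directions in dimension $O(\log m)$, by Hoeffding's inequality and a union bound. Any two satellites are then more than $5x/4$ apart. Place different blocks more than distance $1$ apart.

A hub has probability $2p_0$ and deterministic cost $x$. A satellite has probability $p_0$ and Bernoulli costs of mean $x(1+\eta Y)\le5x/4$. Each satellite draws its $Y$ independently, from $\pi_1$ in an active block and from $\pi_0$ otherwise, as given by Lemma 5.

*Savings.* Caching a satellite helps only that satellite and saves at most $2p_0x$. Caching hub $j$ saves $2p_0x$ on the hub, and a further $G_j=p_0x\eta\sum Y_+$ on its satellites. Thus
$$\ell(\emptyset)-\ell(M)\le2p_0x|M|+\sum_{j:\ \text{hub }j\in M}G_j,\tag{8}$$
with equality if $M$ consists of hubs.

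An inactive block has $G_j=0$. In an active block, $G_j$ is $p_0x\eta\delta$ times a $\mathrm{Binomial}(h,\omega)$ variable. Its mean is $\Delta=p_0x\eta\delta h\omega$, and its standard deviation is at most $\Delta/\sqrt{3h}\le\Delta/8$.

*Indistinguishability.* We have $z\le2ny/m=\zeta/2$. Sum the bound of Lemma 6 over a block's satellites. The block's expected total variation distance is at most $h\sqrt{2z^{L+1}}\le hK/m\le1/8$.

*The gap.* Compare the learner with $k$ hubs that include those of the first $k$ active blocks. By (8) and Lemma 7, the expected gap is at least
$$\frac{k\Delta}4-2p_0xs\ \ge\ p_0x\Big(\frac{\eta km}{250KL^2}-2s\Big)\ \ge\ \frac{kx\eta}{1000KL^2}.$$
The last step uses $\eta\ge\eta_0$ and $p_0\ge1/(2m)$. Finally, (7) gives $(k/K)\,x\eta\ge\zeta\Psi/(4000L^2)$. ∎

*Proof of Theorem 4.* For the upper bound, let $A$ minimize $\hat\ell$ over caches of size $k$, and let $R$ be a uniformly random set of $s$ queries. Cache $A\cup R$. Send $q$ to the LLM if $q\notin R$ and $\hat w(q)\le\hat p(q)d(q,A)$.

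On $\mathcal E$, each $q\notin R$ contributes at most $(\sqrt{\hat v_q(A)}+\sqrt\tau)^2=\hat v_q(A)+\rho(q)$. So (4) holds with $\alpha=b=1$. Since $s\le m$, this gives the bound for $n\ge m$. For $n<m$ we have $\Psi'=1$, and the bound is trivial.

For the lower bound, take $m$ equally likely queries at pairwise distance $x$. Their costs are Bernoulli with means $x(1+\eta Y_q)$, for independent uniform signs $Y_q$. Choose $x,\eta$ by (7), with $\eta_0=8s/m$ and $y=m/(64n)$.

Any fixed cache of size $k$ has expected loss $(1-k/m)\,x\,(1-\eta/2)$. On an arrival of $q$, the learner's mean cost is at least
$$x\,\mathbb I\{q\notin\hat M\}+x\eta Y_q\,\mathbb I\{q\in F\}.$$
Lemma 6 with $L=0$ bounds the distance between the two signs by $1/4$, so $\mathbb E[Y_q\mathbb I\{q\in F\}]\ge-1/8$. The expected gap is therefore at least
$$x\Big[\Big(1-\frac km\Big)\frac\eta2-\frac\eta8-\frac sm\Big]\ge\frac{x\eta}8=\Omega(\Psi').\qquad∎$$

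## VI. Conclusion and Future Directions

Spare capacity reduces the data needed to choose a semantic cache, first polynomially and then abruptly at $K=\Theta(\sqrt{km})$. Beyond that point, the catalogue size matters only logarithmically.

Our constants are large and not optimized. The exact logarithmic factors remain open, as does the rate for $K$ between order $\sqrt{km}/\ln m$ and $540\sqrt{km}$. It would also be useful to know how the threshold changes in fixed embedding dimension, or when cost feedback is nonuniform.

## VII. Appendix

*Proof of Lemma 1.* Theorem 1 of [8], for unit-weight candidates, states the following. Suppose $N$ voters have complete, transitive preferences over sets of candidates and weakly prefer supersets. Then some set $S$ with $|S|\le r$ has the property that, for every nonempty $S'$, fewer than $32|S'|N/r$ voters strictly prefer $S'$ to $S$.

Let queries be both voters and candidates, with $q$ preferring smaller $d(q,\cdot)$, and take $S'=\{u\}$. Duplicating voters handles rational weights. Real weights follow by taking a limit, since there are finitely many sets $S$. ∎

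*Proof of Lemma 2.* Each of $\hat p(q)$ and $\hat w(q)$ averages $n'$ i.i.d. variables in $[0,1]$. The Chernoff–Hoeffding bound gives probability at most $e^{-n'\mathrm{kl}(a,f)}$ for the tail beyond $a$. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(a,f)\ge(\sqrt a-\sqrt f)^2$. A union bound over $4m$ tails gives failure probability at most $4me^{-n'\tau}=1/n$.

The first inequality passes to $v_q(M)$ because $\sqrt{v_q(M)}=\min\{\sqrt{w(q)},\sqrt{p(q)d(q,M)}\}$ and $d\le1$. It implies $\hat f\le2f+2\tau$ and $f\le2\hat f+2\tau$, which give the second. ∎

*Proof of Lemma 3.* Fix $q$ and a distribution $\lambda$. Let $X=(u_0,\dots,u_r)$ be i.i.d. from $\lambda$, and let $X_{-i}$ omit $u_i$.

The quantity $\psi_q(u_i|S\cup X_{-i})$ is positive only if $u_i$ is strictly closest to $q$. This happens for at most one $i$, and the quantity is at most $\psi_q(X|S)$. Also, at least $r$ of the lists $X_{-i}$ retain a closest element. Hence
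$$\sum_i\psi_q(u_i|S\cup X_{-i})\le\psi_q(X|S)\le\frac1r\sum_i\psi_q(X_{-i}|S).$$
Taking expectations and using symmetry,
$$\sum_u\lambda_t(u)g_t(u)\le\frac{a_t}r\,\mathbb E_{U\sim\lambda_t^r}\psi_{q_t}(U|S).$$

Step $t$ multiplies the total weight by $1+\sum_u\lambda_t(u)g_t(u)$. Since $g/2\le\ln(1+g)\le g$ on $[0,1]$,
$$\frac12\sum_tg_t(u)\le\ln W_{n'+1}(u)\le\ln m+\frac1r\sum_ta_t\,\mathbb E_{U\sim\lambda_t^r}\psi_{q_t}(U|S).$$
Take expectations, using that $\lambda_t$ is independent of $(q_t,a_t)$, and multiply by $2/n'$. ∎

*Proof of Lemma 4.* We drop the argument $q$. If $\sigma=0$, then (i) is trivial, and $v\le px\le3(\hat p+\tau)x\le3\tau/D$ gives (ii).

Otherwise $\mu=\tau w/(\hat w+\tau)\le w$, and Lemma 2 gives
$$\frac{\tau w}{3(w+\tau)}\le\mu\le\frac{3\tau w}{w+\tau}\le3\tau.$$
Moreover, $\tau\le Dx(\hat p+\tau)\le3Dx(p+\tau)$. Since $w\le p$,
$$\mu\le9Dx\,\frac{(p+\tau)w}{w+\tau}\le9Dxp.$$
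For (ii), the bounds $v\le w$ and $v\le9\tau$ give $\mu\ge\tau v/(3(v+\tau))\ge v/30$. ∎

*Proof of Lemma 5.* Let $y_i=(\cos(i\pi/L)-1)/2$ for $0\le i\le L$. Lagrange interpolation gives coefficients $\gamma_i$ with $P(\delta)=\sum_i\gamma_iP(y_i)$ for all polynomials $P$ of degree at most $L$. They sum to $1$, and $\gamma_i$ has sign $(-1)^i$.

The Chebyshev polynomial $P_L$ satisfies $P_L(1+2y_i)=(-1)^i$. Therefore
$$\sum_i|\gamma_i|=P_L(1+2\delta)\le P_L(\cosh(1/L))=\cosh1<5/3,$$
and $\Lambda:=\sum_i(\gamma_i)_+\le4/3$.

Let $\pi_0$ put mass $(\gamma_i)_+/\Lambda$ on $y_i$. Let $\pi_1$ put mass $(-\gamma_i)_+/\Lambda$ on $y_i$ and mass $1/\Lambda$ on $\delta$. The interpolation identity shows that their moments of orders $0,\dots,L$ agree. ∎

*Proof of Lemma 6.* Condition on $N$ arrivals of the query. Use i.i.d. $\mathrm{Bernoulli}(x)$ costs as the reference law, and put $Z_i=(C_i-x)/(1-x)$. Under this law the $Z_i$ are independent, with mean $0$ and variance at most $2x$.

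Given $Y$, the likelihood ratio is $\prod_{i\le N}(1+\eta YZ_i)$. The two mixture densities thus differ by
$$\sum_{I\subseteq[N],\,|I|>L}\eta^{|I|}\big(\mathbb E_{\pi_1}Y^{|I|}-\mathbb E_{\pi_0}Y^{|I|}\big)\prod_{i\in I}Z_i.$$
The products are orthogonal, and each moment difference is at most $2$ in absolute value. Total variation is at most half the $L^2$ norm, so its square is at most $\sum_{j>L}\binom Nj(2x\eta^2)^j$.

Since $\mathbb E\binom Nj\le(np_0)^j/j!$, this sum has expectation at most $\sum_{j>L}z^j/j!\le2z^{L+1}$. Jensen's inequality finishes the proof. ∎

*Proof of Lemma 7.* Let $E_j$ be the event that block $j$ is selected. The arrivals and the other blocks' records are independent of its state. Hence $\Pr(E_j|\text{active})\le\Pr(E_j|\text{inactive})+1/8$, and so $\Pr(E_j|\text{active})\le\Pr(E_j)+1/8$.

Given that the block is active, $\mathbb E(G_j-\Delta)_+=\frac12\mathbb E|G_j-\Delta|\le\Delta/16$. Using $\sum_j\Pr(E_j)\le K$, the selected bonus has expectation at most
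$$\frac{k\Delta}J\sum_j\Big(\Pr(E_j)+\frac18+\frac1{16}\Big)\le\frac5{16}k\Delta.$$

Let $N\sim\mathrm{Binomial}(J,k/J)$ count the active blocks. The first $k$ of them have expected bonus
$$\Delta\,\mathbb E\min\{N,k\}\ge k\Delta\big(1-\mathbb E(1-1/k)^N\big)=k\Delta\big(1-(1-1/J)^J\big)\ge(1-1/e)k\Delta.$$
The difference exceeds $k\Delta/4$. ∎

## References

[1] X. Liu, B. Atalar, X. Dai, J. Zuo, S. Wang, J. C. S. Lui, W. Chen, and C. Joe-Wong, "Semantic caching for low-cost LLM serving: From offline learning to online adaptation," arXiv:2508.07675, 2025.

[2] B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao, "On optimal caching and model multiplexing for large model inference," arXiv:2306.02003, 2023.

[3] X. Liu et al., "Offline learning for combinatorial multi-armed bandits," ICML, 2025.

[4] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

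[5] B. Atalar, S. Beyene, X. Liu, and C. Joe-Wong, "Multi-turn semantic caching for low-cost LLM serving," arXiv:2611.01077, 2026.

[6] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, 1985.

[7] N. E. Young, "An improved approximation algorithm for k-median," arXiv:2511.12230, 2025.

[8] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," STOC, 2020, arXiv:1910.14008.

[9] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," EC, 2019.

[10] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[12] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, 2018.

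[13] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.
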